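\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofoutline}{\noindent\emph{Proof Sketch. }}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\hb}{\hat\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Provably tuning the ElasticNet on a single instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

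\begin{document}
\maketitle

\begin{abstract}
Regularization coefficients are usually chosen from the same dataset on which the final model is trained, and it has been open whether this can be done with guarantees for general data distributions. We answer this question for the ElasticNet. Our main tool is a new structural result: \emph{the residual signs of a convex regularized regression always generalize}. For every convex loss, convex penalty, dimension and feature distribution, the pattern of training examples above and below the fit obeys a Bernstein inequality, almost as if the examples had been held out. We use this to select both ElasticNet coefficients from one sample of size $m$ so that the fit on all $m$ examples has expected risk within $\tilde O(m^{-1/4})$ of the best pair in a continuous range. The features need only a second moment, which enters logarithmically. The responses must be noisy, and we prove that without a noise condition every rule has constant excess risk. If the learner adds the noise itself, the risk of a fit can be read from its own training residuals to accuracy $\tilde O(m^{-1/2})$, with no validation data. We also obtain guarantees for thresholded classifiers, dimension-free training-conditional coverage certificates for quantile regression, and a bound on out-of-sample error by in-sample error that has no complexity term.
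\end{abstract}

\section{Introduction}

The ElasticNet \cite{ZH05} combines the penalties of Ridge regression \cite{HK70} and the LASSO \cite{Tib96}. On a dataset $S=((x_i,y_i))_{i\in[m]}$ of $m$ examples with $p$ features, it returns
\begin{equation}\label{eq:en}
\hb_\lambda(S)=\argmin_{\beta\in\R^p}\ \sum_{i=1}^m(y_i-\ip{x_i}{\beta})^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2 .
\end{equation}
When $p$ is comparable to $m$ or larger, the pair $\lambda=(\lambda_1,\lambda_2)$ moves the fit all the way from interpolating the data to ignoring it, and the training error is no guide to a good choice.

Balcan, Khodak, Sharma and Talwalkar \cite{BKST22} showed that $\lambda$ can be learned under very weak assumptions if one has many independent regression instances. They closed by asking whether guarantees of that generality exist in the usual situation, where there is only one i.i.d.\ training set. Splitting the data does not settle this. It certifies a model trained on part of the sample against competitors trained on the same part. The model one deploys, and the one to compete with, use all $m$ examples, and a single extra example can change the risk by a constant. The results we know of that bridge this gap assume either a special feature distribution or enough regularization to prevent overfitting.

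In this work we bridge it using convexity and the noise in the responses. Our main contribution is a structural result about what a convex regression can and cannot overfit. It can make its training residuals arbitrarily small, but it cannot distort their \emph{signs}. Writing $\hb$ for the fit, we show that for every fixed bounded function $g$, with high probability,
\begin{equation}\label{eq:informal}
\Big|\frac1m\sum_{i=1}^m g(x_i,y_i)\,\bI\{y_i<\ip{x_i}{\hb}\}-\E_{(x,y)}\big[g(x,y)\,\bI\{y<\ip{x}{\hb}\}\big]\Big|=O\Big(\sqrt{\tfrac{\log m}{m}}\Big).
\end{equation}
The bound does not depend on the dimension, the distribution, or the form and strength of the penalty. It requires only that the fit is unique and that ties have probability zero. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item We prove \eqref{eq:informal}, with exponential tails, for all convex losses and penalties (Theorem~\ref{thm:signs}).
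\item We give a tuning algorithm for a single instance with noisy responses. The ElasticNet trained on the whole sample with the selected $\lambda$ has expected risk within $\tilde O(m^{-1/4})$ of the best fixed $\lambda$ in a continuous range (Theorem~\ref{thm:en}).\footnote{$\tilde O$ hides logarithmic factors and the dependence on the noise level. Constants in $O(\cdot)$ are absolute, and $|g|\le1$ in \eqref{eq:informal}.} The algorithm selects equally well from any finite collection of convex regression methods (Theorem~\ref{thm:select}).
\item We show that some noise condition is necessary. Without one, every rule has constant excess risk on some distribution (Theorem~\ref{thm:lower}).
\item If the learner jitters the responses, the training residuals of a fit reveal its risk to accuracy $\tilde O(m^{-1/2})$ for arbitrary bounded responses. One can then compete with the best $\lambda$ for the realized sample (Theorem~\ref{thm:jitter}).
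\item We extend the method to classification and to the coverage of quantile regression, and we show that in-sample accuracy implies out-of-sample accuracy (Theorems~\ref{thm:class}--\ref{thm:transfer}).
\end{itemize}

Two features of the positive results deserve emphasis. They are finite-sample bounds with leading constant one in front of the optimal risk, and the benchmark is trained on exactly as many examples as the learner. They also need no linear model, sparsity, eigenvalue condition or algorithmic stability, so they apply at the interpolation threshold and beyond it.

{\bf Key challenges and insights.} Uniform convergence is unavailable, since the class of possible fits can shatter the sample. Instead we split the loss of each example into two halves, one pulling the fit up and one pulling it down. Only one half acts at the optimum, and the residual sign tells us which. By convexity, a collection of half-losses has at most one consistent set of acting members. Counting these sets in a Poisson collection with an arbitrary intensity bounds the whole moment generating function of the signs. To pass from signs to risk, note that comparing a prediction with a uniformly random number gives an unbiased estimate of its loss. Our tuning algorithm plants such numbers as responses, one at a time. The original noise hides about $\sqrt m$ of them, so the resulting sequence of datasets is nearly stationary. An exponential weights argument run backwards in time then gives a guarantee for the original dataset.

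\subsection{Related work}

For tuning across instances, the pseudo-dimension bound of \cite{BKST22} was improved to $\Theta(p)$ in \cite{BNS23}, and the approach was extended to more general objectives in \cite{LNN26}. Exact validation tuning of the LASSO is NP-hard \cite{Sha26}. On a single instance, cross-validated LASSO estimators are known to attain good rates under sparsity or $\ell_1$-norm restrictions \cite{HM17,CJ15,CLC21}. These results bound the rate and do not compare with the best penalty for the given distribution. Consistent risk estimates, which do allow that comparison, are known when $p$ is proportional to $m$, under Gaussian or independent-component type assumptions on the features \cite{PWRT21,MM21,Bel23,ZARM24}; see also \cite{Bel26}. Uniform stability \cite{BE02} needs no such assumptions, but for \eqref{eq:en} it is informative only when $\lambda_2\gg\|x\|_2^2$. Our bounds depend on the ratio of these quantities through a logarithm. For black-box algorithms, there are strong limits on assumption-free evaluation \cite{LB24}, and full conformal prediction has no training-conditional coverage guarantee \cite{BB23}.

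The closest ideas to our structural result come from random convex programs. Counting the subsets that determine a solution goes back to \cite{CS89,GW01}. Campi and Garatti \cite{CG23} show, with no dependence on dimension, that the fraction of examples in a suitable compression set estimates the probability that a new example changes that set. Exponential and moment identities for Poisson stopping sets and hulls appear in \cite{Zuy99,BR16,LM25}. These results concern examples that can be deleted without changing the solution, and least squares has no such examples. Our new step is to view an ordinary regression sample as the acting part of a larger collection of half-losses. The agreement of leave-one-out signs with dual signs (Lemma~\ref{lem:dual}) is standard for least squares. Gibbs, Cherian and Cand\`es \cite{GCC25} found it for quantile regression and used it to calibrate coverage in the proportional regime.

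Our tuning algorithm borrows from progressive validation \cite{BKL99}, online-to-batch conversion by random stopping \cite{HW95}, and exponential weights \cite{CL06}. Used directly, these tools give guarantees only on average over sample sizes. Adding noise to the responses in order to estimate risk goes back at least to \cite{Bre92}, for the fixed-design risk under Gaussian noise.

\section{Preliminaries and a Key Structural Result}\label{sec:prelim}

An \emph{example} $z\sim P$ consists of features $x\in\R^p$, a response $y\in\R$, and possibly further information that the learner ignores. The sample $S=(z_1,\dots,z_m)$ is drawn from $P^m$, with $m\ge2$, and $S_{-i}$ is $S$ without $z_i$. We write $\E_z$ and $\Pr_z$ for expectation and probability over a fresh example with $S$ held fixed.

\begin{definition}[Convex learner]\label{def:learner}
Let $\phi:\R\to[0,\infty)$ be convex with $\phi(t)=0$ exactly when $t=0$, and let $\Omega:\R^p\to\R\cup\{\infty\}$ be proper, closed and convex. The \emph{convex learner} $(\phi,\Omega)$ returns a minimizer $\hb(S)$ of
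\[
J_S(\beta)=\sum_{z_i\in S}\phi(y_i-\ip{x_i}{\beta})+\Omega(\beta).
\]
It is \emph{well posed} if (i) $\Pr_z(y=\ip{x}{\beta})=0$ for every $\beta$, and (ii) on samples of sizes $m-1$ and $m$ there is almost surely a unique minimizer.
\end{definition}

\noindent Condition (i) holds whenever $y$ has a density given $x$. Condition (ii) always holds for the ElasticNet with $\lambda_2>0$, and it holds for the LASSO when the features are in general position \cite{Tib13}.

Since $\phi$ is finite, the optimality conditions provide a \emph{dual vector} $r\in\R^m$ with
\begin{equation}\label{eq:kkt}
r_i\in\partial\phi\big(y_i-\ip{x_i}{\hb(S)}\big)\quad(i\in[m]),\qquad \sum_ir_ix_i\in\partial\Omega(\hb(S)).
\end{equation}

\begin{definition}[Residual signs]
A sample $S$ is \emph{regular} if $J_S$ and all the $J_{S_{-i}}$ have unique minimizers and every $e_i=y_i-\ip{x_i}{\hb(S_{-i})}$ is nonzero. Its \emph{residual signs} are $s_i(S)=\sign(e_i)$. The sign of a fresh example is $s(z;S)=\sign(y-\ip{x}{\hb(S)})$.
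\end{definition}

\noindent For a well-posed learner $S$ is almost surely regular, because $z_i$ is independent of $S_{-i}$. The signs are defined by leaving examples out, but one fit is enough to compute them.

\begin{lemma}\label{lem:dual}
If $S$ is regular and $r$ satisfies \eqref{eq:kkt}, then $s_ir_i>0$ and $s_i(y_i-\ip{x_i}{\hb(S)})\ge0$ for all $i$. For the squared loss, $s_i$ is therefore the sign of the training residual.
\end{lemma}
\begin{proof}
Write $\beta=\hb(S)$, $\beta'=\hb(S_{-i})$ and $d_i=y_i-\ip{x_i}{\beta}$. The subgradient inequality gives $r_id_i\ge\phi(d_i)\ge0$. By \eqref{eq:kkt}, $r_ix_i\in\partial J_{S_{-i}}(\beta)$, so $r_i\ip{x_i}{\beta-\beta'}\ge J_{S_{-i}}(\beta)-J_{S_{-i}}(\beta')\ge0$. Adding the two inequalities gives $r_ie_i\ge0$. If $r_i=0$, they force $d_i=0$ and $\beta=\beta'$, hence $e_i=0$, which is excluded. So $s_ir_i>0$, and then $s_id_i\ge0$. For the squared loss $r_i=2d_i$.
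\end{proof}

\subsection{Residual signs generalize}

A \emph{signed example} is a pair $(z,\sigma)$ with $\sigma\in\{\pm1\}$. One should think of it as half of a loss function, which acts only when the residual of $z$ has sign $\sigma$. Let $T=((z_j,\sigma_j))_{j\in[N]}$ be a finite family of signed examples. A set $I\subseteq[N]$ of size $m$ \emph{explains} $T$ if the sample $S_I=(z_j)_{j\in I}$ is regular and
\[
s_j(S_I)=\sigma_j\quad\text{for } j\in I,\qquad\qquad \sigma_j\big(y_j-\ip{x_j}{\hb(S_I)}\big)<0\quad\text{for } j\notin I .
\]
The next lemma is the usual uniqueness argument for monotone complementarity problems.

\begin{lemma}\label{lem:unique}
At most one set explains $T$.
\end{lemma}
\begin{proof}
Let $I$ and $I'$ explain $T$, with fits $\beta,\beta'$ and dual vectors $r,r'$ extended by zero to $[N]$. Put $d_j=y_j-\ip{x_j}{\beta}$ and $d'_j=y_j-\ip{x_j}{\beta'}$. Monotonicity of $\partial\Omega$ gives $\sum_j(r_j-r_j')\ip{x_j}{\beta-\beta'}\ge0$, that is,
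\[
\sum_{j\in[N]}(r_j-r'_j)(d_j-d'_j)\le0 .
\]
Terms with $j\notin I\cup I'$ vanish, and terms with $j\in I\cap I'$ are nonnegative by monotonicity of $\partial\phi$. If $j\in I\setminus I'$, then $r'_j=0$ and $\sigma_jd'_j<0$, while $\sigma_jr_j>0$ and $\sigma_jd_j\ge0$ by Lemma~\ref{lem:dual}. Such a term is strictly positive, and so is any term with $j\in I'\setminus I$. Hence $I=I'$.
\end{proof}

\noindent We can now prove the result on which the rest of the paper is built.

\begin{theorem}\label{thm:signs}
For every well-posed convex learner and every bounded measurable function $g(z,\sigma)$,
\[
\E_{S\sim P^m}\exp\Big(\sum_{i=1}^mg\big(z_i,s_i(S)\big)-m\,\E_z\big[e^{g(z,s(z;S))}-1\big]\Big)\le e\sqrt m .
\]
\end{theorem}
\begin{proof}
Let $T$ be a Poisson process of signed examples with the finite intensity $\nu(dz,\sigma)=m\,e^{g(z,\sigma)}P(dz)$. We compute the expected number of sets that explain $T$.

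Signed examples $(z_i,\sigma_i)_{i\in[m]}$ of $T$, with underlying sample $S$, explain $T$ exactly when $S$ is regular, $\sigma_i=s_i(S)$ for all $i$, and the rest of $T$ avoids
\[
F_S=\{(z,\sigma):\ \sigma(y-\ip{x}{\hb(S)})\ge0\}.
\]
By condition (i) of Definition~\ref{def:learner}, $\nu(F_S)=m\,\E_ze^{g(z,s(z;S))}$. A Poisson process with intensity $\nu$ avoids $F_S$ with probability $e^{-\nu(F_S)}$. Almost every $S$ is regular, and for a regular $S$ exactly one sign vector qualifies. The Mecke formula (Lemma~\ref{lem:mecke}) therefore shows that the expected number of explaining sets is
\[
\frac{m^m}{m!}\ \E_{S\sim P^m}\exp\Big(\sum_{i=1}^mg\big(z_i,s_i(S)\big)-m\,\E_ze^{g(z,s(z;S))}\Big).
\]
By Lemma~\ref{lem:unique} this is at most $1$. Multiply by $m!\,e^m/m^m\le e\sqrt m$.
\end{proof}

\noindent If $\hb$ were independent of $S$, the same inequality would hold with $1$ on the right. Training on the sample thus costs only a factor $e\sqrt m$ in the resulting tail probabilities. For a learner and a function $g$, define
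\[
\hat G(S)=\frac1m\sum_{i=1}^mg(z_i,s_i(S)),\qquad G(S)=\E_z\,g(z,s(z;S)).
\]

\begin{corollary}\label{cor:bern}
Consider $M$ pairs, each consisting of a well-posed convex learner and a function $g$ with $|g|\le b$ and $\E_z\max_\sigma g(z,\sigma)^2\le v$. Let $\Delta$ be the largest of the $M$ values $|\hat G-G|$, and let $\Lambda=\log(2eM\sqrt m/\delta)$. With probability at least $1-\delta$,
\[
\Delta\le2\sqrt{v\Lambda/m}+2b\Lambda/m .
\]
The same expression with $\delta=1$ bounds $\E\Delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:signs} to $\pm tg$ with $0<t\le1/b$, and use $e^u-1\le u+u^2$ for $|u|\le1$. Summing the $2M$ inequalities gives $\E e^{tm\Delta}\le2eM\sqrt m\,e^{mt^2v}$. Markov's inequality gives $\Delta\le tv+\Lambda/(tm)$ with probability at least $1-\delta$, and Jensen's inequality gives the version in expectation. Take $t=\min\{1/b,\sqrt{\Lambda/(mv)}\}$.
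\end{proof}

\section{Learning to Regularize the ElasticNet from One Instance}\label{sec:reg}

We first treat responses that are already noisy (Section~\ref{sec:noisy}) and then responses to which the learner adds noise (Section~\ref{sec:jitter}). Complete proofs are in Appendix~\ref{app:reg}.

Throughout this section the responses are scaled so that $f^*(x)=\E[y\mid x]$ lies in $[-1,1]$ and $\E y^2\le4$. Predictions are clipped to $[-1,1]$, and the \emph{risk} of $\beta$ is
\[
L(\beta)=\E_z\big(y-\clip\ip{x}{\beta}\big)^2 .
\]
Clipping never increases the risk, so our upper bounds also hold against the best unclipped ElasticNet. To cover a continuous range of coefficients we use a weaker form of the boundedness condition in \cite{BKST22}.

\begin{assumption}[Boundedness]\label{ass:bounded}
$\E\|x\|_2^2\le R^2$, and $\lambda\in[\lambda_{\min},\lambda_{\max}]^2$ with $0<\lambda_{\min}<\lambda_{\max}<\infty$.
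\end{assumption}

\noindent Lemma~\ref{lem:grid} constructs a geometric grid $\Gamma$ that approximates every fit in this range, with
\[
\log|\Gamma|=O\big(\log m+\log(2+R^2/\lambda_{\min})+\log\log(3\lambda_{\max}/\lambda_{\min})\big).
\]
This is the only way in which the features enter our bounds.

\subsection{Noisy responses}\label{sec:noisy}

\begin{assumption}[Noisy responses]\label{ass:noise}
Given $x$, the response has a density $\pi(\cdot\mid x)$ with $\pi(u\mid x)\ge c/2$ for all $u\in[-1,1]$, where $c\in(0,1]$.
\end{assumption}

\noindent For example, $y=f^*(x)+\mathcal N(0,1)$ satisfies this with $c=1/10$, for any $f^*$ with values in $[-1,1]$ and any feature distribution. The density may depend on $x$ arbitrarily, and the learner needs to know only a lower bound on $c$. Note that the smoothness condition in \cite{BKST22} bounds the density from above, whereas ours bounds it from below.

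Algorithm~\ref{alg} repeatedly overwrites a random response with a uniform number and records the side of each fit on which that number falls. The overwritten data are used only for scoring. The returned model is trained on the original sample.

\begin{algorithm}[t]
\caption{Tuning by relabeling $(\alpha)$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} sample $S$ and convex learners $\hb_1,\dots,\hb_M$.
\STATE Set $S'=S$, $A=0\in\R^M$ and $\eta=\sqrt{\alpha\log M}$. Draw $N\ge0$ with $\Pr(N=j)=\alpha(1-\alpha)^j$.
\FOR{$t=1,\dots,N$}
\STATE Draw $i\in[m]$ and $u\in[-1,1]$ uniformly. Let $y^{\rm old}$ be the $i$th response of $S'$, and replace it by $u$.
\STATE For each $k\in[M]$, fit learner $k$ on $S'$. If its $i$th residual sign is $-1$, add $4(u-y^{\rm old})$ to $A_k$.
\ENDFOR
\STATE Draw $\hat k$ with probabilities $w_k(A)\propto e^{-\eta A_k}$.
\STATE {\bf Output:} $\hb_{\hat k}(S)$.
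\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:select}
Suppose Assumption~\ref{ass:noise} holds and $\sqrt{12\log m/(cm)}\le\alpha\le1/2$. For any $M\ge2$ well-posed convex learners, Algorithm~\ref{alg} satisfies
\[
\E L(\hb_{\hat k}(S))\le\min_{k\in[M]}\E L(\hb_k(S))+O\big(\sqrt{\alpha\log M}\big).
\]
\end{theorem}
\begin{proofoutline}
One relabeling multiplies the density of the sample by a factor that is below $1+\alpha$ with high probability. Under the same change of measure, the score increment becomes a statistic $\hat G_k$ whose population version is the risk of learner $k$, up to a common constant. The final score is either zero or the first increment plus a score computed afresh from the relabeled sample. We insert this recursion into the exponential weights potential. The stopping probability $\alpha$ absorbs the change of measure, and what remains is a regret bound of order $\alpha\log M/\eta+\eta$ for the statistics $\hat G_k(S)$. Corollary~\ref{cor:bern} turns it into a bound for the risks.
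\end{proofoutline}

\begin{theorem}[Tuning the ElasticNet on one instance]\label{thm:en}
Suppose Assumptions~\ref{ass:bounded} and~\ref{ass:noise} hold and $cm\ge48\log m$. Run Algorithm~\ref{alg} on the ElasticNets $(\hb_\lambda)_{\lambda\in\Gamma}$ with $\alpha=\sqrt{12\log m/(cm)}$. The selected pair $\hat\lambda$ satisfies
\[
\E L(\hb_{\hat\lambda}(S))\le\inf_{\lambda\in[\lambda_{\min},\lambda_{\max}]^2}\E L(\hb_\lambda(S))+O\Big(\sqrt{\log|\Gamma|}\,\Big(\frac{\log m}{cm}\Big)^{1/4}\Big).
\]
\end{theorem}
\begin{proof}
Up to a constant, $L(\beta)$ equals $\E_z(f^*(x)-\clip\ip{x}{\beta})^2$, so $|L(\beta)-L(\beta')|\le4\,\E_z|\ip{x}{\beta-\beta'}|$. By Lemma~\ref{lem:grid} and $\E y^2\le4$, restricting $\lambda$ to $\Gamma$ raises the infimum by at most $8/m$. Now apply Theorem~\ref{thm:select}.
\end{proof}

\noindent{\it Discussion and applications.} One instance with $\tilde O(1/\epsilon^4)$ examples is enough for excess risk $\epsilon$. The algorithm makes fewer than $\sqrt m$ fits per grid point in expectation, compared with $m$ for leave-one-out cross-validation, and $|\Gamma|$ is polynomial in $m$, $R^2/\lambda_{\min}$ and $\log(\lambda_{\max}/\lambda_{\min})$. The theorem also applies across instances. If every task in a collection consists of i.i.d.\ examples satisfying our assumptions, then tuning each task separately competes with the best $\lambda$ for that task, and hence with the best shared $\lambda$. This holds however few or unrelated the tasks are. The guarantees of \cite{BKST22} remain the relevant ones when there are many small tasks.

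Assumption~\ref{ass:noise} cannot simply be dropped, even if the learner may return any linear predictor.

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large, $p=m$, $\lambda_{\min}=m^{-10}$ and $\lambda_{\max}=m^{10}$. For every randomized rule $S\mapsto\tilde\beta(S)\in\R^p$ there is a distribution with $y\in\{\pm1\}$ and $\E\|x\|_2^2\le3m$ for which
\[
\E L(\tilde\beta(S))\ge\inf_{\lambda\in[\lambda_{\min},\lambda_{\max}]^2}\E L(\hb_\lambda(S))+\frac1{40}.
\]
\end{theorem}
\begin{proofoutline}
The last feature is an unknown combination of the others plus a tiny multiple of a hidden bit. If the bit is the response, a very small penalty recovers it from exactly $m$ examples. If the bit is independent of the response, one should predict zero. A random scale for the tiny multiple makes the two cases indistinguishable.
\end{proofoutline}

\begin{remark}\label{rem:curve}
Under Assumption~\ref{ass:noise} one example never matters much on average. The expected risks of a well-posed convex learner at sample sizes $m-1$ and $m$ differ by $O(\sqrt{\log m/(cm)})$; see Appendix~\ref{app:select}.
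\end{remark}

\subsection{Jittered responses}\label{sec:jitter}

Now let $P$ be any distribution with $|y|\le1$. The learner replaces each $y_i$ by an independent draw $\tilde y_i$ from a density $q(\cdot\mid y_i)$ of its choice, and trains on $\tilde S=((x_i,\tilde y_i))_{i\in[m]}$.

\begin{definition}[Jitter]
The density $q$ is a \emph{$c$-jitter} if it is supported in $[-3,3]$ and $q(u\mid y)\ge c/2$ for all $u,y\in[-1,1]$.
\end{definition}

\noindent Adding uniform noise on $[-2,2]$ gives $c=1/2$. Adding it with probability $2c$, and adding very narrow uniform noise otherwise, gives an unbiased $c$-jitter with variance $O(c)$. Define the score
\begin{equation}\label{eq:score}
\hat L(\lambda)=\frac1m\sum_{i=1}^m\Big[(y_i+1)^2+\frac{2(\tilde y_i-y_i)}{q(\tilde y_i\mid y_i)}\,\bI\big\{|\tilde y_i|\le1,\ \tilde y_i<\ip{x_i}{\hb_\lambda(\tilde S)}\big\}\Big].
\end{equation}
It uses one fit and only the training examples. Even so, it estimates the risk of that fit on fresh, unjittered data.

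\begin{theorem}\label{thm:jitter}
Suppose Assumption~\ref{ass:bounded} holds, $|y|\le1$, and $q$ is a $c$-jitter. Let $\epsilon=\sqrt{\log(m|\Gamma|/\delta)/(cm)}\le1$. With probability at least $1-\delta$, we have $|\hat L(\lambda)-L(\hb_\lambda(\tilde S))|=O(\epsilon)$ for all $\lambda\in\Gamma$, and any minimizer $\hat\lambda$ of $\hat L$ over $\Gamma$ satisfies
\[
L(\hb_{\hat\lambda}(\tilde S))\le\inf_{\lambda\in[\lambda_{\min},\lambda_{\max}]^2}L(\hb_\lambda(\tilde S))+O(\epsilon).
\]
\end{theorem}
\begin{proofoutline}
The score is a statistic $\hat G$ for the examples $(x_i,\tilde y_i,y_i)$. In its population version $q$ cancels, leaving the integral of the derivative of the loss from $-1$ to the prediction. Corollary~\ref{cor:bern} applies.
\end{proofoutline}

\noindent Compared with Theorem~\ref{thm:en}, the rate is faster, the bound holds with high probability, and the benchmark may depend on the sample. In exchange, both the learner and the benchmark are trained on jittered responses.

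\section{Extension to Classification, Coverage and Estimation}\label{sec:ext}

Other choices of $g$ in Theorem~\ref{thm:signs} give guarantees for other objectives. The proofs are in Appendix~\ref{app:ext}.

\subsection{Regularized least squares classification}

Let $y\in\{\pm1\}$, and classify by comparing $\ip{x}{\hb_\lambda(\tilde S)}$ with a threshold $\tau$, which we tune together with $\lambda$. Let $\mathrm{err}_h(\lambda,\tau)=\Pr_z\big(y(\ip{x}{\hb_\lambda(\tilde S)}-\tau)\le h\big)$ be the error at margin $h$, so that $\mathrm{err}_0$ bounds the 0-1 risk.

\begin{theorem}\label{thm:class}
Suppose Assumption~\ref{ass:bounded} holds, $q$ is a $c$-jitter and $h\in(0,1/2]$. There is a rule that makes one fit per point of $\Gamma$ and returns $(\hat\lambda,\hat\tau)$ such that, with probability at least $1-\delta$,
\[
\mathrm{err}_0(\hat\lambda,\hat\tau)\le\inf_{\lambda\in[\lambda_{\min},\lambda_{\max}]^2,\ |\tau|\le1-h}\mathrm{err}_h(\lambda,\tau)+O\Big(\sqrt{\frac{\log(m|\Gamma|/\delta)}{chm}}\Big).
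\]
\end{theorem}

\noindent The margin here is measured on the scale of the labels. Unlike in classical margin bounds, it is not divided by $\|x\|_2\|\beta\|_2$.

\subsection{Coverage of quantile regression}

Quantile regression \cite{KB78} at level $\gamma\in(0,1)$ is the convex learner with $\phi(t)=\max\{\gamma t,(\gamma-1)t\}$. In high dimensions it interpolates many examples, and its coverage can be far from $\gamma$ \cite{GCC25}. The dual vector of a single fit reveals the true coverage, conditionally on the training set and within groups. Neither jitter nor Assumptions~\ref{ass:bounded} and~\ref{ass:noise} are needed.

\begin{theorem}\label{thm:cover}
Fix $M$ well-posed convex learners and $K$ measurable groups $B\subseteq\R^p$, and let $\Lambda=\log(2eMK\sqrt m/\delta)$. With probability at least $1-\delta$, every learner, with its dual vector $r$, and every group satisfy
\[
\Big|{\Pr}_z\big(x\in B,\ y\le\ip{x}{\hb(S)}\big)-\frac{|\{i:x_i\in B,\ r_i<0\}|}{m}\Big|\le2\sqrt{\frac{\Pr_z(x\in B)\,\Lambda}{m}}+\frac{2\Lambda}{m}.
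\]
\end{theorem}

\noindent One can therefore choose the level and the penalty from a grid by inspecting these counts, and certify the coverage of the chosen fit without a calibration set.

\subsection{From in-sample to out-of-sample error}

Many guarantees for penalized regression control only the error at the training features. Moving to fresh features normally takes a complexity or eigenvalue condition. For convex learners, noisy responses are enough, at the price of a third power in place of a square.

\begin{theorem}\label{thm:transfer}
Suppose Assumption~\ref{ass:noise} holds. Fix a well-posed convex learner and a measurable $f:\R^p\to[-1,1]$, and write $\hat f(x)=\clip\ip{x}{\hb(S)}$. With probability at least $1-\delta$,
\[
\E_z|\hat f(x)-f(x)|^3\le\frac{12}{cm}\sum_{i=1}^m\big(\hat f(x_i)-f(x_i)\big)^2+\frac{48\log(e\sqrt m/\delta)}{cm}.
\]
\end{theorem}

\section{Conclusions and Future Work}

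Convexity forces the residual signs of a regression to generalize, however much the residuals themselves are overfit. As a consequence, the ElasticNet can be tuned on a single instance with essentially arbitrary features when the responses are noisy, while no rule succeeds on all noiseless and noisy instances together. Several questions remain. We do not know whether the rate $m^{-1/4}$ in Theorem~\ref{thm:en} is optimal, or whether the sample-dependent benchmark of Theorem~\ref{thm:jitter} can be reached without jitter. Our guarantees concern new selection rules, and we make no claim about ordinary cross-validation in this generality. It would also be interesting to remove the factor $\sqrt m$ from Theorem~\ref{thm:signs} and to find its analogue for vector-valued responses.

\begin{thebibliography}{ZARM24}\small
\bibitem[BB23]{BB23} M.~Bian and R.~F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electron. J. Stat.}, 2023.
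\bibitem[BE02]{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Bel23]{Bel23} P.~C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. \emph{Inf. Inference}, 2023.
\bibitem[Bel26]{Bel26} P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.
\bibitem[BKL99]{BKL99} A.~Blum, A.~Kalai, and J.~Langford. Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. \emph{COLT}, 1999.
\bibitem[BKST22]{BKST22} M.-F. Balcan, M.~Khodak, D.~Sharma, and A.~Talwalkar. Provably tuning the ElasticNet across instances. \emph{NeurIPS}, 2022.
\bibitem[BNS23]{BNS23} M.-F. Balcan, A.~T. Nguyen, and D.~Sharma. New bounds for hyperparameter tuning of regression problems across instances. \emph{NeurIPS}, 2023.
\bibitem[BR16]{BR16} N.~Baldin and M.~Rei{\ss}. Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.}, 2016.
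\bibitem[Bre92]{Bre92} L.~Breiman. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. \emph{JASA}, 1992.
\bibitem[CG23]{CG23} M.~C. Campi and S.~Garatti. Compression, generalization and learning. \emph{JMLR}, 2023.
\bibitem[CJ15]{CJ15} S.~Chatterjee and J.~Jafarov. Prediction error of cross-validated Lasso. arXiv:1502.06291, 2015.
\bibitem[CL06]{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[CLC21]{CLC21} D.~Chetverikov, Z.~Liao, and V.~Chernozhukov. On cross-validated Lasso in high dimensions. \emph{Ann. Statist.}, 2021.
\bibitem[CS89]{CS89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 1989.
\bibitem[Ede88]{Ede88} A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 1988.
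\bibitem[GCC25]{GCC25} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Correcting the coverage bias of quantile regression. Preprint, 2025.
\bibitem[GW01]{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 2001.
\bibitem[HK70]{HK70} A.~E. Hoerl and R.~W. Kennard. Ridge regression: Biased estimation for nonorthogonal problems. \emph{Technometrics}, 1970.
\bibitem[HM17]{HM17} D.~Homrighausen and D.~J. McDonald. Risk consistency of cross-validation with lasso-type procedures. \emph{Statist. Sinica}, 2017.
\bibitem[HW95]{HW95} D.~P. Helmbold and M.~K. Warmuth. On weak learning. \emph{J. Comput. System Sci.}, 1995.
\bibitem[KB78]{KB78} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 1978.
\bibitem[LB24]{LB24} Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. Preprint, 2024.
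\bibitem[LM25]{LM25} G.~Last and I.~Molchanov. Poisson hulls. \emph{Bernoulli}, 2025.
\bibitem[LNN26]{LNN26} T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.
\bibitem[LP17]{LP17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[MM21]{MM21} L.~Miolane and A.~Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 2021.
\bibitem[PWRT21]{PWRT21} P.~Patil, Y.~Wei, A.~Rinaldo, and R.~J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, 2021.
\bibitem[Sha26]{Sha26} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
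\bibitem[Tib96]{Tib96} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B}, 1996.
\bibitem[Tib13]{Tib13} R.~J. Tibshirani. The lasso problem and uniqueness. \emph{Electron. J. Stat.}, 2013.
\bibitem[ZARM24]{ZARM24} H.~Zou, A.~Auddy, K.~Rahnama Rad, and A.~Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543, 2024.
\bibitem[ZH05]{ZH05} H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. \emph{J. Roy. Statist. Soc. B}, 2005.
\bibitem[Zuy99]{Zuy99} S.~Zuyev. Stopping sets: Gamma-type results and hitting properties. \emph{Adv. Appl. Probab.}, 1999.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{A classic identity for Poisson processes}

A Poisson process $T$ with finite intensity $\nu$, of total mass $|\nu|$, consists of $N\sim\mathrm{Poisson}(|\nu|)$ independent points $t_1,\dots,t_N$ with law $\nu/|\nu|$.

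\begin{lemma}[Mecke formula; see \cite{LP17}, Chapter 4]\label{lem:mecke}
For measurable $H\ge0$,
\[
\E\sum_{j_1,\dots,j_m\ \mathrm{distinct}}H\big(t_{j_1},\dots,t_{j_m};\,(t_j)_{j\notin\{j_1,\dots,j_m\}}\big)=\int\E\,H(a_1,\dots,a_m;T)\,\nu(da_1)\cdots\nu(da_m).
\]
\end{lemma}

\noindent This follows by conditioning on $N$, since $k(k-1)\cdots(k-m+1)\Pr(N=k)=|\nu|^m\Pr(N=k-m)$. Each set of $m$ indices appears $m!$ times on the left.

\section{Lemmas and proof details for Section \ref{sec:reg}}\label{app:reg}

Let $\theta=\min\{1,\lambda_{\min}/(R^2m^3)\}$. Let $\Gamma$ consist of the pairs with both coordinates of the form $\min\{\lambda_{\min}(1+\theta)^j,\lambda_{\max}\}$ for integers $j\ge0$. Then $4\le|\Gamma|\le(2+2\theta^{-1}\log(\lambda_{\max}/\lambda_{\min}))^2$.

\begin{lemma}\label{lem:grid}
Under Assumption~\ref{ass:bounded}, for every $\lambda$ there is a $\lambda'\in\Gamma$ such that, on every training set with response vector $\mathbf y\in\R^m$, we have $\E_z|\ip{x}{\hb_\lambda-\hb_{\lambda'}}|\le\|\mathbf y\|_2/m^{3/2}$.
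\end{lemma}
\begin{proof}
Choose $\lambda\le\lambda'\le(1+\theta)\lambda$ coordinatewise, and let $J_\lambda$ be the objective in \eqref{eq:en}. Then
\[
J_\lambda(\hb_{\lambda'})\le J_{\lambda'}(\hb_{\lambda'})\le J_{\lambda'}(\hb_\lambda)\le(1+\theta)J_\lambda(\hb_\lambda).
\]
Strong convexity gives $\lambda_{\min}\|\hb_\lambda-\hb_{\lambda'}\|_2^2\le\theta J_\lambda(\hb_\lambda)\le\theta J_\lambda(0)=\theta\|\mathbf y\|_2^2$. The claim follows from $\E\|x\|_2\le R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}\label{app:select}

Any two risks differ by at most $4$, so we may assume $\eta^2=\alpha\log M\le1$. Note that $\alpha\le\eta$, since $\alpha\le1/2<\log M$. Fix a comparator $k^*\in[M]$.

\medskip\noindent{\it Step 1: the risk is a sign statistic.} Define
\[
\rho(z)=\frac{\bI\{|y|\le1\}}{2\pi(y\mid x)},\qquad g(z,\sigma)=4\rho(z)\,(y-f^*(x))\,\bI\{\sigma=-1\}.
\]
Then $0\le\rho\le1/c$ and $\E\rho=1$. Moreover $\rho$ is the density, with respect to $P$, of an example whose response has been replaced by a uniform number. Let $\hat G_k$ and $G_k$ be the statistics of $g$ for learner $k$. They are used only in the analysis. We have
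\begin{equation}\label{eq:G}
G_k(S)=\E_x\int_{-1}^{\clip\ip{x}{\hb_k(S)}}2(u-f^*(x))\,du=L(\hb_k(S))-\E(y+1)^2 .
\end{equation}
Corollary~\ref{cor:bern} applies with $b=8/c$ and $v=64/c$. For $m,M\ge2$ we have $\log(2eM\sqrt m)\le12\log m\log M$, so $\log(2eM\sqrt m)/(cm)\le\alpha^2\log M\le\eta^2\le1$. Hence
\begin{equation}\label{eq:Delta}
\E\max_k|\hat G_k(S)-G_k(S)|\le16\eta+16\eta^2\le32\eta .
\end{equation}

\medskip\noindent{\it Step 2: one relabeling.} Let $S'$ be obtained from $S\sim P^m$ by one round of the loop, with index $i$ and new response $u$. Let $a\in\R^M$ be the score increment, so that $a_k=4(u-y_i)\bI\{s_i(S')=-1\text{ for learner }k\}$. Given $i$, the sample $S'$ has density $\rho(z_i)$ with respect to $P^m$. Given $(i,S')$, the erased response $y_i$ has mean $f^*(x_i)$. Put $\bar\rho(S)=\frac1m\sum_j\rho(z_j)$. Averaging over $i$ gives
\begin{equation}\label{eq:change}
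\E H(S')=\E[\bar\rho(S)H(S)],\qquad \E[a_kH(S')]=\E[\hat G_k(S)H(S)],
\end{equation}
the first for nonnegative $H$ and the second for bounded $H$. By iterating the first identity's absolute continuity, all samples met by the algorithm are almost surely regular.

\medskip\noindent{\it Step 3: the potential.} Let
\[
\Psi(A)=A_{k^*}+\frac1\eta\log\sum_ke^{-\eta A_k},\qquad\text{so that}\quad\Psi\ge0\quad\text{and}\quad\Psi(0)=\frac{\log M}{\eta}=\frac\eta\alpha .
\]
From now on $A$ denotes the final score. Each increment has entries in $\{0,4(u-y^{\rm old})\}$, where $y^{\rm old}$ is an original response or a uniform number. The range of its entries therefore has $L^2$ norm at most $12$. Also $\Psi(A)\le\Psi(0)+A_{k^*}-\min_kA_k$, and $N$ is independent of the increments with $\E N^2\le2/\alpha^2$. Thus
\begin{equation}\label{eq:L2}
(\E\Psi(A)^2)^{1/2}\le1/\alpha+12\sqrt2/\alpha\le18/\alpha .
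\end{equation}

With probability $\alpha$ we have $A=0$. Otherwise $A=a+A'$, where $a$ is as in Step 2. Since $N$ is memoryless, the conditional law of $A'$ given the first round is that of the final score of the algorithm started at $S'$. Hoeffding's lemma, applied to the distribution $w(A')$, gives
\[
\Psi(A'+a)\le\Psi(A')+a_{k^*}-\ip{w(A')}{a}+2\eta(u-y_i)^2 .
\]
We have $\E(u-y_i)^2\le13/3$. Take expectations, and apply \eqref{eq:change} to the functions $\E[\Psi(A)\mid S]$, $\E[w_k(A)\mid S]$ and $1$. With $D=\E[\ip{w(A)}{\hat G(S)}-\hat G_{k^*}(S)]$, the result is
\[
\E\Psi(A)\le\alpha\Psi(0)+(1-\alpha)\big(\E[\bar\rho(S)\Psi(A)]-D+9\eta\big).
\]
All terms are finite by \eqref{eq:L2}, so we may rearrange:
\begin{equation}\label{eq:D}
(1-\alpha)D\le10\eta+\E\big[\big((1-\alpha)\bar\rho(S)-1\big)\Psi(A)\big].
\end{equation}

\medskip\noindent{\it Step 4: the change of measure is absorbed.} The factor $(1-\alpha)\bar\rho-1$ is at most $1/c$, and it is positive only if $\bar\rho>1+\alpha$. The variables $c\rho(z_j)$ are independent, lie in $[0,1]$ and have mean $c$. The Chernoff bound gives $\Pr(\bar\rho>1+\alpha)\le e^{-cm\alpha^2/3}\le m^{-4}$. By $\Psi\ge0$, the Cauchy--Schwarz inequality, \eqref{eq:L2} and $1/(cm)\le\alpha^2$, the last term in \eqref{eq:D} is at most
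\[
\frac{18}{cm^2\alpha}\le\frac{18\alpha}{m}\le9\eta .
\]
Hence $D\le38\eta$. Finally, \eqref{eq:G} and \eqref{eq:Delta} give
\[
\E L(\hb_{\hat k}(S))-\E L(\hb_{k^*}(S))=\E\big[\ip{w(A)}{G(S)}-G_{k^*}(S)\big]\le D+64\eta\le102\sqrt{\alpha\log M}.
\]
This proves the theorem.\hfill$\square$

\medskip\noindent{\it Proof of Remark~\ref{rem:curve}.} Take $g$ as in Step 1. Since $s_i(S)=s(z_i;S_{-i})$, we have $\E\hat G(S)=\E G(S_{-1})$. By \eqref{eq:G}, the two expected risks differ by at most $\E|\hat G(S)-G(S)|$. If $cm\ge\log m$, Corollary~\ref{cor:bern} bounds this by $O(\sqrt{\log m/(cm)})$. Otherwise the trivial bound $4$ suffices.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

We use the usual notation $O_P,o_P$ as $m\to\infty$. None of the estimates depends on the rule. Let $\xi\sim\mathcal N(0,I_{m-1})$, and let $y,y'$ be uniform signs, all independent. For a parameter $\omega=(w,\varepsilon)\in\R^{m-1}\times\R$, define two laws of $(x,y)$ by
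\[
P^1_\omega:\ x=(\xi,\ \ip{w}{\xi}+\varepsilon y),\qquad\qquad P^2_\omega:\ x=(\xi,\ \ip{w}{\xi}+\varepsilon y'),
\]
with risks $L^1_\omega$ and $L^2_\omega$. Under the prior, $w\sim\mathcal N(0,I_{m-1})$ and $\varepsilon=\pm m^{-U}$, with a uniform sign and $U$ uniform on $[2,3]$, all independent. With prior probability $1-o(1)$ we have $\|w\|_2^2\le2m$, and then $\E\|x\|_2^2\le3m$.

Collect $m$ independent copies of $(\xi,y,y')$ into $\Xi\in\R^{m\times(m-1)}$ and $\mathbf y,\mathbf y'\in\{\pm1\}^m$. Let $\mathbf n$ be a unit vector orthogonal to the columns of $\Xi$, with a random sign. It is uniform on the sphere and independent of $\mathbf y,\mathbf y'$, so each of $\ip{\mathbf n}{\mathbf y}$ and $\ip{\mathbf n}{\mathbf y'}$ converges in law to $\mathcal N(0,1)$. The inverse of a $k\times k$ standard Gaussian matrix has norm $O_P(\sqrt k)$ \cite{Ede88}, and adding a row cannot decrease the smallest singular value. So the pseudoinverse satisfies $\|\Xi^+\|=O_P(\sqrt m)$.

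\medskip\noindent{\it The best penalties.} Under $P^2_\omega$ take $\lambda_1=\lambda_2=m^{10}$. Then $\|\hb\|_2^2\le m^{-9}$ and the risk is $1+o_P(1)$. Under $P^1_\omega$ take $\lambda_1=\lambda_2=m^{-10}$. The vector $(-w/\varepsilon,1/\varepsilon)$ fits the data exactly and has squared norm $O_P(m^7)$, so the optimal objective is $O_P(m^{-3})$. Write $\ip{x}{\hb}-y=\ip{\xi}{d}+d_0y$. Then $\|\Xi d+d_0\mathbf y\|_2=O_P(m^{-3/2})$. Taking the inner product with $\mathbf n$ gives $d_0=O_P(m^{-3/2})$, and then applying $\Xi^+$ gives $\|d\|_2=O_P(m^{-1/2})$. The risk is at most $\|d\|_2^2+d_0^2=o_P(1)$. All risks are at most $4$. So the prior averages of $\inf_\lambda\E L(\hb_\lambda)$ are $o(1)$ in the first family and at most $1+o(1)$ in the second.

\medskip\noindent{\it A coupling.} Draw $\omega_1=(w_1,\varepsilon_1)$ from the prior, independently of $(\Xi,\mathbf y,\mathbf y')$, and put
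\[
\kappa=\frac{\ip{\mathbf n}{\mathbf y}}{\ip{\mathbf n}{\mathbf y'}},\qquad\varepsilon_2=\kappa\varepsilon_1,\qquad w_2=w_1+\varepsilon_1\Xi^+(\mathbf y-\kappa\mathbf y').
\]
The vector $\mathbf y-\kappa\mathbf y'$ lies in the column space of $\Xi$, so $\Xi w_1+\varepsilon_1\mathbf y=\Xi w_2+\varepsilon_2\mathbf y'$. The first family with $\omega_1$ and the second with $\omega_2=(w_2,\varepsilon_2)$ thus produce the same sample. Given $(\Xi,\mathbf y,\mathbf y')$, the law of $\omega_2$ is obtained from the prior by shifting $U$ and shifting the Gaussian mean. Its total variation distance from the prior is at most
\[
\frac{|\log|\kappa||}{\log m}+m^{-2}\|\Xi^+(\mathbf y-\kappa\mathbf y')\|_2=o_P(1).
\]
Therefore $(\omega_2,\Xi,\mathbf y,\mathbf y')$ is within $o(1)$ in total variation of a tuple in which $\omega_2$ is an independent draw from the prior.

\medskip\noindent{\it No predictor is good in both cases.} Let $\tilde\beta$ be the output on the common sample, and let $b$ be its last coordinate. On a fresh example the prediction is $Z_1+b\varepsilon_1y$ under $P^1_{\omega_1}$ and $Z_2+b\varepsilon_2y'$ under $P^2_{\omega_2}$, where $Z_1,Z_2$ are symmetric and independent of $y,y'$. We always have $L^1_{\omega_1}(\tilde\beta)\ge0$ and
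\[
L^2_{\omega_2}(\tilde\beta)-1=\E_z\big(\clip(Z_2+b\varepsilon_2y')\big)^2\ge0 .
\]
If $|b\varepsilon_1|\le1/2$, the event $yZ_1\le0$ shows that $L^1_{\omega_1}(\tilde\beta)\ge1/8$. If $|b\varepsilon_2|\ge1/2$, the event $b\varepsilon_2y'Z_2\ge0$ shows that $L^2_{\omega_2}(\tilde\beta)-1\ge1/8$. One of the two cases occurs whenever $|\kappa|\ge1$, which has probability at least $1/2$ by symmetry. Hence
\[
\E L^1_{\omega_1}(\tilde\beta)+\E L^2_{\omega_2}(\tilde\beta)-1\ge1/16 .
\]
By the two preceding paragraphs, the prior average of the excess risk is at least $1/32-o(1)$ in one of the two families. Discarding the parameters with $\|w\|_2^2>2m$ changes this by $o(1)$. For large $m$, some remaining distribution has excess risk at least $1/40$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:jitter}}

We prove a version for general losses, which we also use for classification.

\begin{lemma}\label{lem:jitter}
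Let $q$ be a $c$-jitter and $K\ge1$. Consider $M$ pairs $(\lambda,\ell)$ with $\lambda_2>0$, where each $\ell(y,\cdot):[-1,1]\to[0,4]$ is $K$-Lipschitz and has total variation at most $4$. Let
\[
\hat L(\lambda,\ell)=\frac1m\sum_{i=1}^m\Big[\ell(y_i,-1)+\frac{\partial_u\ell(y_i,\tilde y_i)}{q(\tilde y_i\mid y_i)}\,\bI\big\{|\tilde y_i|\le1,\ \tilde y_i<\ip{x_i}{\hb_\lambda(\tilde S)}\big\}\Big]
\]
and $\epsilon=\sqrt{K\log(mM/\delta)/(cm)}$. With probability at least $1-\delta$, all pairs satisfy
\[
\big|\hat L(\lambda,\ell)-\E_z\ell\big(y,\clip\ip{x}{\hb_\lambda(\tilde S)}\big)\big|=O(\epsilon+\epsilon^2).
\]
\end{lemma}
\begin{proof}
Regard $z=(x,\tilde y,y)$ as an example with response $\tilde y$ and further information $y$. The ElasticNet is well posed because $\tilde y$ has a density given $x$. Let
\[
g(z,\sigma)=\ell(y,-1)+\frac{\partial_u\ell(y,\tilde y)}{q(\tilde y\mid y)}\,\bI\{|\tilde y|\le1,\ \sigma=-1\}.
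\]
By Lemma~\ref{lem:dual}, $\hat G=\hat L(\lambda,\ell)$ almost surely. Integrating out $\tilde y$ gives
\[
G=\E_z\Big[\ell(y,-1)+\int_{-1}^{\clip\ip{x}{\hb_\lambda}}\partial_u\ell(y,u)\,du\Big]=\E_z\ell\big(y,\clip\ip{x}{\hb_\lambda}\big).
\]
Moreover $|g|\le4+2K/c\le6K/c$, and
\[
\E_z\max_\sigma g^2\le32+2\,\E\int_{-1}^1\frac{\partial_u\ell(y,u)^2}{q(u\mid y)}\,du\le32+\frac{16K}{c}\le\frac{48K}{c}.
\]
Apply Corollary~\ref{cor:bern}.
\end{proof}

\noindent For $|y|\le1$ the loss $\ell(y,u)=(y-u)^2$ meets these conditions with $K=4$, and its score is \eqref{eq:score}. This proves the first claim of Theorem~\ref{thm:jitter}, and shows that $\hat\lambda$ is within $O(\epsilon)$ of the best point of $\Gamma$. The jittered response vector has norm at most $3\sqrt m$. By Lemma~\ref{lem:grid}, the best point of $\Gamma$ is within $12/m=O(\epsilon)$ of the infimum.\hfill$\square$

\section{Proof details for Section \ref{sec:ext}}\label{app:ext}

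\begin{proof}[Proof of Theorem \ref{thm:class}]
We may assume $\epsilon=\sqrt{\log(m|\Gamma|/\delta)/(chm)}\le1$. For $|\tau|\le1-h$, let
\[
\ell_\tau(y,u)=\min\{1,\max\{0,\,1-y(u-\tau)/h\}\}.
\]
This loss is $(1/h)$-Lipschitz in $u$ and in $\tau$, has total variation $1$, and is unchanged by clipping $u$. Its risk lies between $\mathrm{err}_0$ and $\mathrm{err}_h$. Take a $(1/m)$-net of at most $2m+1$ thresholds, and let $(\hat\lambda,\hat\tau)$ minimize $\hat L(\lambda,\ell_\tau)$ over $\Gamma$ and this net. By Lemma~\ref{lem:jitter}, the $\ell_{\hat\tau}$-risk of the selected pair is within $O(\epsilon)$ of the smallest such risk on the grid. By Lemma~\ref{lem:grid}, passing to all $(\lambda,\tau)$ lowers that minimum by at most $4/(mh)=O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
For each learner and group, apply Corollary~\ref{cor:bern} to the single function $g(z,\sigma)=\bI\{x\in B,\ \sigma=-1\}$, with $b=1$, $v=\Pr_z(x\in B)$ and failure probability $\delta/(MK)$. Lemma~\ref{lem:dual} identifies $\hat G$ with the count in the statement. Ties have probability zero, so $G$ is the stated probability. A union bound finishes the proof.
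\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Let $g(z,\sigma)=(y-f(x))^2\,\bI\{|y|\le1,\ \sigma(y-f(x))<0\}$, which takes values in $[0,4]$. If $g(z_i,s_i)\ne0$, Lemma~\ref{lem:dual} shows that $y_i$ lies between $f(x_i)$ and $\ip{x_i}{\hb(S)}$. Since $|y_i|\le1$, it also lies between $f(x_i)$ and $\hat f(x_i)$. Thus $\hat G\le\frac1m\sum_i(\hat f(x_i)-f(x_i))^2$. For a fresh example, every $y$ strictly between $f(x)$ and $\hat f(x)$ contributes to $G$, so Assumption~\ref{ass:noise} gives $G\ge\frac c6\,\E_z|\hat f(x)-f(x)|^3$.

Apply Theorem~\ref{thm:signs} to $-g/4$, and use $1-e^{-t}\ge t/2$ on $[0,1]$. This gives $\E\exp(mG/8-m\hat G/4)\le e\sqrt m$. By Markov's inequality, $G\le2\hat G+8\log(e\sqrt m/\delta)/m$ with probability at least $1-\delta$. Combining this with the bounds on $\hat G$ and $G$ proves the theorem.
\end{proof}

\end{document}
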